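# The Flattest Weight Loss Landscape That Adversarial Training Can Reach

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially trained networks are observed to have sharp weight loss landscapes, and it has been unclear whether a better architecture or optimizer could remove this sharpness. We determine exactly how much of it cannot be removed. For high-dimensional mixtures of spherical clusters and $L_2$ attacks, we give an asymptotic formula for the lowest filter-normalized landscape of the softmax loss, over all architectures of a given size and all training algorithms. For example, take $p$ weights and $N$ random points of the unit sphere of $\mathbb R^d$ in balanced classes. The widest basin of vanishing robust loss at attack radius $\varepsilon$ then has width $\big((1-2\varepsilon^2)^{-Nd/p}-1\big)^{-1/2}$. For two classes and $p\sim Nd/2$, a two-layer ReLU network attains this width. With random noise in place of adversarial noise, the width is unbounded. Our main tool is a new simultaneous form of the Blaschke–Santaló inequality.

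## 1 Introduction

Small perturbations of the input can change the prediction of a neural network [Szegedy et al., 2014]. The standard defense is adversarial training [Madry et al., 2018]. Experiments show that it makes the loss more sensitive to changes of the weights [Prabhu et al., 2019], and that this sensitivity tracks the robust generalization gap [Wu et al., 2020].

Yamada et al. [2021] asked whether adversarial training always sharpens the landscape. They analyzed linear logistic regression at weights that are stationary for every sample separately, a condition that forces all signed samples to coincide. They left nonlinear models with softmax open. Since the architecture and the optimizer both affect sharpness, we study the following question: *How flat can the landscape be after adversarial training, if both may be chosen freely?*

In this paper, we answer this question exactly for a high-dimensional mixture model. First, we regard the perturbation used to plot landscapes as a Gaussian channel, which limits the information that perturbed weights carry. Next, we find the exact amount of information needed to reach each value of the robust loss. Concentration of measure gives the wrong constant here, so we prove a new geometric inequality. Finally, we construct models that meet the bound.

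Our contributions are as follows:

- We determine the lowest possible landscape for any number of classes. The lower bound needs no smoothness in the weights, no stationarity and no label noise (Theorem 1).
- We compute the optimal basin width. It decreases strictly in $\varepsilon$ beyond an explicit threshold. Beyond the same threshold, fitting the data robustly forces a generalization gap (Theorem 2).
- We prove a Blaschke–Santaló inequality for several sets that controls all pairwise inner products of a single tuple (Theorem 3).
- We show that random noise forces no sharpness (Theorem 4), and that two-layer ReLU networks can be optimal among all architectures (Theorem 5).

## 2 Preliminary

### 2.1 Data

There are $K\ge2$ classes and finitely many clusters. Cluster $c$ has a probability $\pi_c>0$, a center $\mu_c\in\mathbb R^r$ and a label $y_c$. Centers may coincide. Let $\sigma$ be the uniform distribution on the unit sphere $S^{d-1}$. The training data are

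$$x^n=(\mu_{c^n},z^n),\qquad y^n=y_{c^n},\qquad n=1,\dots,N,$$

where the pairs $(c^n,z^n)$ are i.i.d. with marginals $\pi$ and $\sigma$. The dependence between $c^n$ and $z^n$ is arbitrary. In particular, the label may be a deterministic function of $z^n$.

### 2.2 Adversarial Training

A *model* is a jointly measurable map $(w,x)\mapsto f_w(x)$, chosen before the data are drawn. Here $w\in\mathbb R^p$, and $f_w(x)$ is a vector of $K$ positive probabilities that is continuous in $x$. Residual networks with softmax are examples. For $0<\varepsilon<1/\sqrt2$, the robust confidence and the adversarial training loss are

$$v_w(x,y)=\min_{\|\eta\|\le\varepsilon}f_w(x+\eta)_y,\qquad L_\varepsilon(w)=\frac1N\sum_n\log\frac1{v_w(x^n,y^n)}.$$

We fix $\varepsilon$ and the clusters, and take the limit

$$N,d\to\infty,\qquad \log N=o(d),\qquad p/(Nd)\to\gamma\in(0,\infty).$$

"With high probability" means with probability $1-o(1)$. Put $\tau=\sqrt{6\log N/d}=o(1)$. For a unit vector $e$, and for $z\sim\sigma$ or $z\sim\mathcal N(0,I/d)$,

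$$\Pr(|e\cdot z|>\tau)\le2e^{-d\tau^2/2}=2N^{-3}.\tag{1}$$

### 2.3 Visualizing Loss Landscape

The weights are divided into $F$ filters $w_i\in\mathbb R^{k_i}$, and this division is part of the model. Filter normalization [Li et al., 2018] plots

$$g(\alpha)=L_\varepsilon(w+\alpha h),\qquad h_i\sim\mathcal N(0,\|w_i\|^2I/k_i)\ \text{ independently}.$$

We match the norm of $h_i$ to that of $w_i$ in mean square. Matching it exactly would make the noise singular, and an unrestricted model could exploit this.

We consider weights for which each $\|w_i\|$ is zero or lies in $[1/B,B]$, where $B\ge3$ and $F\log\log B=o(p)$. Thus the average filter size grows, and the norms may range over an almost doubly exponential interval. Without some such condition, the order of magnitude of one filter could store the whole dataset.

## 3 Theoretical Analysis

### 3.1 Definition of Weight Loss Landscape Sharpness

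We measure sharpness by the curve $g$ itself. The *optimal basin width* $\alpha^*(\varepsilon)$ is the supremum of those $\alpha$ for which some model and some training algorithm give $g(\alpha)\to0$ in probability.

The answer is expressed by an optimization problem that does not involve $N$, $d$ or the model. Let $\operatorname{rad}$ denote the radius of the smallest enclosing ball. The minimax theorem gives

$$\operatorname{rad}(x_1,\dots,x_m)^2=\max_{\lambda\ge0,\ \sum\lambda_j=1}\ \sum_{j<k}\lambda_j\lambda_k\|x_j-x_k\|^2,\tag{2}$$

so the radius is monotone in the pairwise distances.

A *plan* divides the clusters into finitely many *types*. Type $t$ has a cluster $c_t$, a mass $m_t\ge0$, a confidence $v_t\in(0,1]$ and a price $a_t\ge0$. The masses within cluster $c$ add up to $\pi_c$. With orthonormal vectors $e_t$, we place type $t$ at

$$P_t=\big(\mu_{c_t},\ e^{-a_t},\ \sqrt{1-e^{-2a_t}}\,e_t\big).$$

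For $t\ne t'$ this gives

$$\|P_t-P_{t'}\|^2=\|\mu_{c_t}-\mu_{c_{t'}}\|^2+2-2e^{-a_t-a_{t'}}.\tag{3}$$

A plan must satisfy, for every set $T$ of types with distinct labels,

$$\operatorname{rad}(P_t:t\in T)<\varepsilon\quad\Longrightarrow\quad\sum_{t\in T}v_t\le1.\tag{4}$$

Its *cost* is $\sum_tm_ta_t$ and its *loss* is $\sum_tm_t\log(1/v_t)$. We define

$$\Lambda_\varepsilon(\kappa)=\inf\{\text{loss of a plan of cost at most }\kappa\}\in[0,\log K].$$

The price of a point represents the number of nats per dimension stored about it. Paying moves the point away from the others, in a direction of its own. The value $\Lambda_\varepsilon(0)$ is the best robust loss for the centers alone, with open attack balls.

### 3.2 Main Results

**Theorem 1.** *Fix $\alpha,\beta>0$ and let $\kappa=\frac\gamma2\log(1+\alpha^{-2})$.*

*(i) For every model, with high probability over the data and uniformly over all weights $w$,*

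$$\Pr\nolimits_h\big(g(\alpha)\ge\Lambda_\varepsilon(\kappa)-\beta\big)\ge1-o(1).$$

*(ii) There are a model and a training algorithm such that, with high probability,*

$$\sup_{0\le\alpha'\le\alpha}g(\alpha')\le\Lambda_\varepsilon(\kappa)+\beta.$$

The model in (ii) is locally constant in $w$, so no such lower bound can hold for the Hessian at the trained weights alone. However, if $g$ is twice differentiable and $g'(0)=0$, then (i) and Taylor's theorem force $g''\ge2(\Lambda_\varepsilon(\kappa)-\beta-g(0))/\alpha^2$ somewhere in $(0,\alpha)$.

To describe the basin width, let $\varepsilon_0=\frac12\min_{y_c\ne y_{c'}}\|\mu_c-\mu_{c'}\|$. Let $\kappa^*(\varepsilon)$ be the value of the linear program

$$\min_{a\ge0}\sum_c\pi_ca_c\quad\text{subject to}\quad a_c+a_{c'}\ge-\log\Big(1-2\varepsilon^2+\tfrac12\|\mu_c-\mu_{c'}\|^2\Big)\ \text{ for }y_c\ne y_{c'}.\tag{5}$$

**Theorem 2.** *If $\varepsilon\le\varepsilon_0$, then $\alpha^*(\varepsilon)=\infty$. If $\varepsilon>\varepsilon_0$, then*

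$$\alpha^*(\varepsilon)=\big(e^{2\kappa^*(\varepsilon)/\gamma}-1\big)^{-1/2},$$

*which is finite and strictly decreasing in $\varepsilon$. Moreover, every classifier has robust test loss at least $\Lambda_\varepsilon(0)-o(1)$, and $\Lambda_\varepsilon(0)>0$ exactly when $\varepsilon>\varepsilon_0$.*

Suppose that training brings the loss a distance $\Delta$ below $\Lambda_\varepsilon(0)$. Then the generalization gap is at least $\Delta-o(1)$, and the landscape must rise by nearly $\Delta$ as $\alpha$ grows. In this sense the two phenomena have a common cause.

The lower bound rests on the following theorem, which we prove in Section 3.3.

**Theorem 3.** *For every $K$ and $\beta>0$ there is $\zeta>0$ such that the following holds for all large $d$. Let $\nu_1,\dots,\nu_K$ be probability measures on $S^{d-1}$, and let $s_k\in(0,1]$ satisfy*

$$\nu_k\le s_k^{-d}\sigma,\qquad\Big\|\int zz^\top d\nu_k\Big\|_{\rm op}\le\zeta.$$

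*Then, with positive probability under $\nu_1\otimes\dots\otimes\nu_K$,*

$$z_j\cdot z_k\ge s_js_k-\beta\qquad\text{for all }j\ne k.$$

We also use three lemmas. The appendix contains the proofs of all lemmas.

**Lemma 1.** *$\Lambda_\varepsilon$ is nonincreasing and continuous on $[0,\infty)$.*

**Lemma 2.** *Fix $\zeta>0$. To each Borel set $A\subset S^{d-1}$ one can assign a subset $A^\circ$, preserving joint measurability in any parameter, with two properties.*

*(a) If $\sigma(A^\circ)>0$, then $A$ carries a probability measure $\nu\le\sigma/\sigma(A^\circ)$ with $\|\int zz^\top d\nu\|_{\rm op}\le\zeta$.*

*(b) With high probability, uniformly over $A$, only $o(N)$ of the points $z^n$ lie in $A\setminus A^\circ$.*

**Lemma 3.** *Let $\Phi(u)$ be a measurable function of $u\in\mathbb R^p$ and the data, with $\sup_u\mathbb E\,e^{\Phi(u)}\le e^{o(p)}$. With high probability over the data, uniformly over $w$,*

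$$\Pr\nolimits_h\Big(\Phi(w+\alpha h)\le\frac p2\log(1+\alpha^{-2})+o(p)\Big)\ge1-o(1).$$

**Proof of Theorem 1(i).** We extract a plan from the perturbed weights $u$. Fix a small $\delta>0$ and let $D=-\log(1-2\varepsilon^2)$. Choose $\zeta$ so that Theorem 3 holds with error $e^{-2D}(1-e^{-2\delta})$ for any number of measures up to $K$.

The types are the pairs $t=(c,i)$ with $i=0,\dots,\lfloor1/\delta\rfloor$. Let $J$ be their number. Define

$$A_t=\{z:\ i\delta\le v_u((\mu_c,z),y_c)<(i+1)\delta\},\qquad a_t=\min\Big\{D,\ \frac1d\log\frac1{\sigma(A_t^\circ)}\Big\}.$$

These objects depend on $u$ but not on the data. Give type $t$ the price $a_t+\delta$ and the confidence $v_t=(i+1)\delta/(1+K\delta)$.

*Condition (4).* It is clear for a single type. Let $T$ contain at least two types, with distinct labels and $\operatorname{rad}(P_t:t\in T)<\varepsilon$. Their pairwise distances are below $2\varepsilon$, so (3) gives $a_t<D$ for all $t\in T$. Hence $\sigma(A_t^\circ)=e^{-da_t}$. By Lemma 2(a) and Theorem 3, there are points $z_t\in A_t$ with

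$$z_t\cdot z_{t'}\ge e^{-a_t-a_{t'}-2\delta}\qquad(t\ne t').$$

The points $(\mu_{c_t},z_t)$ are therefore pairwise at least as close as the points $P_t$. By (2), they all lie within $\varepsilon$ of one point $x$. Then $f_u(x)_{y_c}\ge i\delta$ for every $(c,i)\in T$. These probabilities add up to at most one, which proves (4).

*Cost.* Let $m_t$ be the fraction of samples with $c^n=c$ and $z^n\in A_t$. Put

$$\Phi(u)=d\sum_n\max_t\big(a_t\mathbf 1\{z^n\in A_t^\circ\}\big).$$

For fixed $u$, independence gives

$$\mathbb E\,e^{\Phi(u)}\le\Big(1+\sum_te^{da_t}\sigma(A_t^\circ)\Big)^N\le(1+J)^N=e^{o(p)}.$$

Now take $u=w+\alpha h$. On the events of Lemmas 2(b) and 3,

$$\sum_tm_ta_t\le\frac{\Phi(u)}{Nd}+o(1)\le\kappa+o(1).$$

*Loss.* A sample of type $t$ has robust confidence at most $(1+K\delta)v_t$. Hence $\sum_tm_t\log(1/v_t)\le g(\alpha)+K\delta$.

With high probability, the cluster frequencies are $\pi_c+o(1)$. Rescaling the masses by factors $1+o(1)$ thus gives a plan of cost at most $\kappa+2\delta$. Therefore

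$$g(\alpha)\ge\Lambda_\varepsilon(\kappa+2\delta)-K\delta-o(1).$$

Lemma 1 finishes the proof. ∎

**Proof of Theorem 1(ii).** Fix a small $\delta>0$. Take a plan of cost at most $\kappa-3\delta$ and loss at most $\Lambda_\varepsilon(\kappa-3\delta)+\delta$. Raise all prices by $\delta$, multiply all confidences by $1-\delta$, and call the results $a_t$ and $v_t$. All distances in (3) have increased strictly. By (2), there are $\varepsilon''>\varepsilon'>\varepsilon$ such that, for sets of types with distinct labels,

$$\operatorname{rad}(P_t:t\in T)<\varepsilon''\quad\Longrightarrow\quad\sum_{t\in T}v_t\le1-\delta.\tag{6}$$

*Describing the data.* Assign each sample a type $t(n)$ of its cluster, so that with high probability type $t$ has frequency $m_t+o(1)$. Put $b_t=\sqrt{1-e^{-2a_t}}$. For each pair $(n,t)$, draw an independent list of $\lceil e^{d(a_t+\delta)}\rceil$ uniform unit vectors. Let $u^{n,t}$ be its first entry with $u^{n,t}\cdot z^n\ge b_t$, or simply its first entry if none qualifies.

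The cap $\{u:u\cdot z^n\ge b_t\}$ has measure $e^{-da_t+o(d)}$, so with high probability every list has a qualifying entry. Each $u^{n,t}$ is uniform by rotation invariance, and objects with different indices $n$ are independent. Apply (1) to all pairs of indices and types. With high probability, the vectors $u^n=u^{n,t(n)}$ satisfy

$$u^n\cdot z^n\ge b_{t(n)},\qquad|u^n\cdot z^{n'}|\le\tau,\qquad|u^n\cdot u^{n'}|\le\tau\qquad(n\ne n').\tag{7}$$

By averaging, we can fix the lists so that (7) holds with high probability over the data.

A *message* specifies a type and a list entry for every $n$, subject to the last condition in (7) and to $\sum_n(a_{t(n)}+\delta)\le N(\kappa-\delta/2)$. There are at most $e^{Nd(\kappa-\delta/2)+O(N)}$ messages. With high probability, the data produce one of them.

*The classifier of a message.* Define

$$U_n=\big\{(\mu_{c_{t(n)}},z):\ z\in S^{d-1},\ u^n\cdot z\ge b_{t(n)},\ |u^{n'}\cdot z|\le\tau\text{ for all }n'\ne n\big\}.$$

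Let $z$ and $z'$ come from $U_n$ and $U_{n'}$, with $n\ne n'$. Write $z=(u^n\cdot z)u^n+z_\perp$, and decompose $z'$ in the same way along $u^{n'}$. Since $|u^n\cdot z'|\le\tau$ and $|z_\perp\cdot u^{n'}|\le2\tau$,

$$z\cdot z'\le3\tau+\|z_\perp\|\|z'_\perp\|\le3\tau+e^{-a_{t(n)}-a_{t(n')}}.\tag{8}$$

Let $\chi$ be continuous and nonincreasing, equal to $1$ on $[0,\varepsilon]$ and to $0$ on $[\varepsilon',\infty]$. Let $q_k(x)$ be the maximum of $v_{t(n)}\chi(\operatorname{dist}(x,U_n))$ over those $n$ whose type has label $k$, with empty maximum $0$.

For each $k$ with $q_k(x)>0$, choose a maximizing $n$ and a point of $U_n$ within $\varepsilon'$ of $x$. By (2), (3) and (8), the corresponding types have squared radius at most $\varepsilon'^2+3\tau<\varepsilon''^2$. Thus (6) gives $\sum_kq_k(x)\le1-\delta$, and

$$f(x)_k=q_k(x)+\frac1K\Big(1-\sum_jq_j(x)\Big)$$

is a continuous vector of positive probabilities. Under (7) we have $x^n\in U_n$, so the robust confidence at $x^n$ is at least $v_{t(n)}$. The robust training loss is therefore at most

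$$\Lambda_\varepsilon(\kappa-3\delta)+\delta-\log(1-\delta)+o(1).$$

*Storing the message.* We use the coding theorem for the Gaussian channel [Shannon, 1959]. For each $R<\frac12\log(1+\alpha^{-2})$, it provides at least $e^{pR}$ unit vectors in $\mathbb R^p$ such that nearest-point decoding recovers each of them from additive $\mathcal N(0,\alpha^2I/p)$ noise, with maximal error probability $o(1)$. This is enough for all messages.

Our model has one filter, and it outputs the classifier of the nearest codeword. Training returns the codeword of the data. Decoding cells are convex, so correct decoding at $\alpha$ implies correct decoding on $[0,\alpha]$. Lemma 1 finishes the proof. ∎

**Proof of Theorem 2.** By (3), the constraints in (5) say that clusters with different labels are placed at distance at least $2\varepsilon$. If $\kappa\ge\kappa^*$, one type per cluster with confidence $1$ therefore gives $\Lambda_\varepsilon(\kappa)=0$.

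Conversely, consider a plan of cost at most $\kappa$ and loss $\lambda<\pi_{\min}\log2$. The types with $v_t\le1/2$ have total mass at most $\lambda/\log2$. Let $a_c$ be the smallest price among the other types of cluster $c$. By (4), these numbers satisfy (5). Hence

$$\kappa\ge\Big(1-\frac{\lambda}{\pi_{\min}\log2}\Big)\kappa^*.$$

Thus $\Lambda_\varepsilon(\kappa)=0$ exactly when $\kappa\ge\kappa^*$, and Theorem 1 gives the formula for $\alpha^*$.

The constraints in (5) are jointly convex in $(\varepsilon^2,a)$, so $\kappa^*$ is convex in $\varepsilon^2$. It vanishes exactly when $\varepsilon\le\varepsilon_0$, and hence it increases strictly afterwards.

Finally, apply Theorem 1(i) to any deterministic sequence of classifiers, regarded as a model that ignores its weights. Its expected training loss is its test loss. That loss is therefore at least $\Lambda_\varepsilon(\kappa)-o(1)$ for every $\kappa>0$. Choose the sequence to nearly minimize the test loss, and let $\kappa\to0$. ∎

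**Random noise.** We now replace the attack by independent noise vectors $\eta^n$ with a rotation-invariant distribution and $\|\eta^n\|\le\varepsilon$. This includes standard training, where $\eta^n=0$.

**Theorem 4.** *For every $\gamma>0$, there is a two-layer ReLU network with at most $\gamma Nd$ weights, and a choice of these weights, whose landscape under random noise tends to zero in probability whenever $\alpha=o(\sqrt{d/\log N})$.*

**Proof.** Let $k=\lceil2K/\gamma\rceil$, and give each class $\lceil N/k\rceil$ filters in $\mathbb R^d$. The logit of a class is $d\sum_j(w_j\cdot z-\frac12)_+$, summed over its filters, where $z$ denotes the last $d$ input coordinates.

Divide each class into groups $S_j$ of at most $k$ samples, and put $w_j=\sum_{n\in S_j}z^n$. Unused filters are zero. By (1), with high probability, the perturbed filter $j$ responds to the noisy sample $n$ with $\mathbf 1\{n\in S_j\}+O((1+\alpha)\tau)$, for all $j$ and $n$. The correct logit is then at least $d/4$, and all other logits are zero. ∎

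Theorem 1(i) applies to this same network, so the difference is due to the direction of the noise.

### 3.3 A Simultaneous Blaschke–Santaló Inequality

Let us prove Theorem 3. We repeatedly correlate the $K$ points slightly, and then condition so that they become independent again. Each round gains an amount of order $\delta$ in every inner product, while adding only $O(\delta^2)$ to the squared error.

Fix a small $\delta>0$. Constants in $O(\cdot)$ depend only on $K$. The notation $o(1)$ refers to $d\to\infty$ and is uniform in the measures. Let $V_d$ be the volume of the unit ball. Call a probability measure on that ball *$s$-regular* if its density is at most $s^{-d}/V_d$ and its covariance has operator norm at most $\delta^2$. Necessarily $s\le1$.

**Lemma 4.** *There is $c(\delta)>0$, independent of $d$, with the following property. Every probability measure on the unit ball admits disjoint cells of total mass at least $1-\delta^2$, each having mass at least $c(\delta)$ and conditional covariance of operator norm at most $\delta^2$.*

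**Lemma 5.** *Let $\nu_k$ be $s_k$-regular with mean $M_k$. There are maps $T_k$ sending $\mathcal N(0,I)$ to $\nu_k$ with the following property. For independent standard Gaussian vectors $\xi,G_1,\dots,G_K$, put*

$$W_k=\sqrt\delta\,\xi+\sqrt{1-\delta}\,G_k,\qquad X_k=T_k(W_k).$$

*Then, for $j\ne k$, the variable $Z=X_j\cdot X_k-M_j\cdot M_k$ satisfies*

$$\mathbb EZ\ge\delta s_js_k-o(1),\qquad\mathbb EZ^2=O(\delta^2).$$

For targets $b_{jk}$, define

$$\Psi_b(X)=\sum_{j<k}(b_{jk}-X_j\cdot X_k)_+^2.$$

Write $\Psi_b(\nu)$ for its expectation under $\nu_1\otimes\dots\otimes\nu_K$.

*One round.* Suppose that the $\nu_k$ are $s_k$-regular and that $b_{jk}\in[0,1]$. Put

$$b'_{jk}=b_{jk}+\delta s_js_k,\qquad s'_k=\sqrt{1-\delta-\delta^2}\,s_k.$$

We claim that, for large $d$, there are $s'_k$-regular measures $\nu'_k\ll\nu_k$ with

$$\Psi_{b'}(\nu')\le\Psi_b(\nu)+O(\delta^2).\tag{9}$$

Use the coupling of Lemma 5. Apply $(a+e)_+^2\le a_+^2+2a_+e+e^2$ with $a=b_{jk}-M_j\cdot M_k$ and $e=\delta s_js_k-Z$, and then apply Jensen's inequality. This gives

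$$\mathbb E\,\Psi_{b'}(X)\le\sum_{j<k}(b_{jk}-M_j\cdot M_k)_+^2+O(\delta^2)\le\Psi_b(\nu)+O(\delta^2).$$

Since $\Psi_{b'}=O(1)$, conditioning on an event of probability $1-O(\delta^2)$ changes its mean by $O(\delta^2)$.

Let $E_k$ be the event $\|W_k\|^2-\|G_k\|^2\le d^{2/3}$. It has probability $1-o(1)$, because both vectors are standard Gaussian. We can therefore fix a value of $\xi$ such that $\Pr(E_k\mid\xi)\ge1-\delta^2$ for all $k$ and

$$\mathbb E[\Psi_{b'}(X)\mid\xi]\le\Psi_b(\nu)+O(\delta^2).$$

Let $\tilde\nu_k$ be the law of $X_k$ given this $\xi$ and $E_k$. The pairs $(X_k,\mathbf 1_{E_k})$ are independent given $\xi$, so $\Psi_{b'}(\tilde\nu)\le\Psi_b(\nu)+O(\delta^2)$.

Given $\xi$, the density of $W_k$ relative to $\mathcal N(0,I)$ is $(1-\delta)^{-d/2}e^{(\|W_k\|^2-\|G_k\|^2)/2}$. It follows that

$$\tilde\nu_k\le(1-\delta)^{-d/2}e^{o(d)}\nu_k.$$

Apply Lemma 4 to each $\tilde\nu_k$. Products of cells have total mass $1-O(\delta^2)$. On one of these products, the conditional mean of $\Psi_{b'}$ is thus at most $\Psi_b(\nu)+O(\delta^2)$. Let $\nu'_k$ be the conditional measures on its factors. This last conditioning multiplies each density by at most $1/c(\delta)$, so $\nu'_k$ is $s'_k$-regular for large $d$. This proves (9).

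*Iteration.* Take $\zeta=\delta^2$ and the measures of Theorem 3. Multiply $z_k$ by an independent radius with density proportional to $\varrho^{d-1}$ on $[1-1/d,1]$. This shell contains at least half of the volume of the ball. The resulting measures are therefore $(1-\delta)s_k$-regular for large $d$. For independent samples from them, $\mathbb E(X_j\cdot X_k)^2\le\delta^2$, so $\Psi_0=O(\delta^2)$.

Start from $b=0$ and apply (9) for $m=\lceil\delta^{-3/2}\rceil$ rounds. The targets stay in $[0,1]$ and end at

$$b_{jk}=(1-\delta)^2s_js_k\,\frac{1-(1-\delta-\delta^2)^m}{1+\delta}\ge s_js_k-O(\delta).$$

The final measures satisfy $\Psi_b=O(\sqrt\delta)$. With positive probability under their product,

$$X_j\cdot X_k\ge s_js_k-O(\delta^{1/4})\qquad\text{for all }j\ne k.$$

By absolute continuity, this event also has positive probability under the initial product. Removing the radii changes each inner product by at most $2/d$. Choosing $\delta$ small proves Theorem 3. ∎

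## 4 Related Work

### 4.1 Weight Loss Landscape in Adversarial Training

Our question and the comparison with random noise come from Yamada et al. [2021]. Liu et al. [2020] and Kanai et al. [2021] studied the smoothness of the adversarial loss. Feng and Paudice [2026] observed that Hessian sharpness, computed with the attacks held fixed, can decrease during adversarial training. This is consistent with Theorem 1, which concerns perturbations of finite size.

### 4.2 Weight Loss Landscape in Standard Training

The view that flat minima carry little information goes back to Hinton and van Camp [1993] and Hochreiter and Schmidhuber [1997]. Lemma 3 is a high-probability form of the PAC-Bayes computation with a grid of Gaussian priors [Langford and Caruana, 2001; Foret et al., 2021]. Our contribution is the exact relation between this information and the robust loss.

### 4.3 Cost of Robustness

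The closest result is the law of robustness of Bubeck and Sellke [2021]. For suitably bounded Lipschitz parametrizations, it shows that fitting noisy labels with an $L$-Lipschitz function requires $\tilde\Omega(Nd/L^2)$ parameters. Extensions cover unbounded two-layer weights [Shmalo, 2026] and log-concave data [Peter, 2026]. Kim et al. [2025] bound the parameter count for worst-case robust memorization. Several of these results allow more general data than ours. They concern orders of magnitude, and they do not address the weight loss landscape.

Isoperimetry alone cannot give our constant. Two sets at distance $2\varepsilon$ can have measures with product $(1-\varepsilon^2)^{d+o(d)}$, as opposite caps show. For sets that contain typical data, the correct value is $(1-2\varepsilon^2)^{d+o(d)}$.

At zero price, condition (4) is the conflict constraint of Bhagoji et al. [2021] and Dai et al. [2023]. Storing a sum of samples in one neuron, as in Theorems 4 and 5, follows Bubeck et al. [2021].

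### 4.4 Blaschke–Santaló Inequalities

The case $K=2$ of Theorem 3 follows from the entropic Blaschke–Santaló inequality of Fathi [2018]. Fradelizi et al. [2023] give a spherical form for symmetric measures. Versions for several functions [Kolesnikov and Werner, 2022; Nakamura and Tsuji, 2024] control a sum of inner products.

Softmax requires all inner products of one tuple, and symmetry does not suffice for this. Every choice from $\pm(1,1,0)$, $\pm(1,0,1)$ and $\pm(0,1,-1)$ has a negative inner product. The second-moment assumption in Theorem 3 excludes this obstruction.

The mean estimate in Lemma 5 combines optimal transport with the Gaussian covariance argument for convex functions of Hu [1997]. Lemma 4 is an elementary decomposition in the spirit of Eldan [2020]. To our knowledge, the iteration and the resulting simultaneous statement are new.

## 5 Examples

### 5.1 Binary Classification

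Consider two clusters of probability $1/2$ with different labels, and let $r=0$, so that $x^n=z^n$. Put $D=-\log(1-2\varepsilon^2)$. Then $\kappa^*=D/2$.

**Theorem 5.** *(i) With $\rho=\min\{1,\gamma\log(1+\alpha^{-2})/D\}$, the limit in Theorem 1 is*

$$\Lambda_\varepsilon(\kappa)=\tfrac12\big[(2-\rho)\log(2-\rho)-(1-\rho)\log(1-\rho)\big].$$

*(ii) Let $\gamma=1/(2k)$ for an integer $k\ge1$, and put $\alpha_k^2=\big(\frac1{4k\varepsilon^2(1-\varepsilon^2)}-1\big)_+$. The two-layer network with logit*

$$-\log d+d\sum_j\Big(\frac{w_j\cdot x}{\|x\|}-\frac1{2\sqrt{1-\varepsilon^2}}\Big)_+$$

*has weights for which $g(\alpha)\to0$ in probability for every $\alpha<\alpha_k$. For $k=1$ we have $\alpha_k=\alpha^*$. For every $k$ we have $(\alpha^*)^2-1\le\alpha_k^2\le(\alpha^*)^2$.*

The network may be modified near $x=0$ to make it continuous, since no attack reaches that region.

**Proof.** (i) The case $\rho=1$ follows from the proof of Theorem 2. Let $\rho<1$, so that $\kappa=\rho D/2$, and take a plan of cost at most $\kappa$.

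Draw $s$ uniformly from $(0,D)$. Call a type *paid* if it is positive with price at least $s$, or negative with price at least $D-s$. The expected paid mass is at most $\rho/2$. Fix $s$ for which the paid masses of the two classes satisfy $q_++q_-\le\rho/2$.

Unpaid types of opposite labels have prices adding up to less than $D$. By (3) and (4), their confidences add up to at most one. If $v$ is the largest confidence of an unpaid positive type, the loss is at least

$$(\tfrac12-q_+)\log\frac1v+(\tfrac12-q_-)\log\frac1{1-v}.$$

By linearity in $(q_+,q_-)$ and symmetry, the minimum is attained at $q_+=\rho/2$, $q_-=0$ and $v=(1-\rho)/(2-\rho)$. It equals the stated value. To attain it, give positive mass $\rho/2$ the price $D$ and confidence $1$. Give the remaining positive mass confidence $v$ and the negative mass confidence $1-v$, both at price $0$.

(ii) Use $\lceil(N/2+N^{2/3})/k\rceil$ filters. With high probability, they suffice to divide the positive samples into groups $S_j$ of size at most $k$. Put $w_j=\sum_{n\in S_j}z^n$, and set unused filters to zero. By (1) and the concentration of Gaussian norms, the nonzero perturbed filters $\tilde w_j$ satisfy, uniformly and with high probability,

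$$\tilde w_j\cdot z^n=\mathbf 1\{n\in S_j\}+o(1),\qquad\|\tilde w_j\|=R_j+o(1),\qquad R_j^2=|S_j|(1+\alpha^2).$$

An attack turns the direction of a sample by at most $\theta=\arcsin\varepsilon$. The assumption $\alpha<\alpha_k$ gives $R_j<1/\sin2\theta$. Up to $o(1)$, the response to an attacked sample outside $S_j$ is at most

$$R_j\sin\theta<\frac1{2\cos\theta}.$$

The response to an attacked sample in $S_j$ is, up to $o(1)$, at least

$$\cos\theta-\sqrt{R_j^2-1}\,\sin\theta>\cos\theta-\cot2\theta\,\sin\theta=\frac1{2\cos\theta}.$$

The logit is therefore $-\log d$ on all negative balls and at least of order $d$ on all positive balls. Hence $g(\alpha)\to0$.

Finally, put $S=\sin^22\theta$. Theorem 2 gives $(\alpha^*)^2=1/((1-S)^{-k}-1)$. This equals $1/S-1$ when $k=1$, and it is always at most $1/(kS)\le\alpha_k^2+1$. The bound $\alpha_k\le\alpha^*$ holds by the definition of $\alpha^*$. ∎

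### 5.2 Multi-class Classification

Take $K$ equally likely classes whose centers are at mutual distance $2\varepsilon_0$. Averaging the constraints in (5) shows that equal prices are optimal. For $\varepsilon>\varepsilon_0$, we obtain

$$\alpha^*(\varepsilon)=\Big(\big(1-2(\varepsilon^2-\varepsilon_0^2)\big)^{-1/\gamma}-1\Big)^{-1/2},$$

independently of $K$. The case $\varepsilon_0=0$ is the formula in the abstract.

## 6 Conclusion and Future Work

We determined the flattest weight loss landscape that any softmax model can have under $L_2$ adversarial training on spherical mixtures. Once the attack exceeds half the distance between centers of different classes, every robust fit lies in a basin of bounded width. The optimal width decreases strictly with the attack radius. Random noise imposes no such limit.

The results are asymptotic and assume exact inner maximization. They bound every training run, but they do not say how closely gradient methods approach the bound. The model that attains the bound for general parameters uses a channel code, and we have shown optimality of a standard network only in the setting of Theorem 5. Exact formulas for anisotropic data and for $L_\infty$ attacks remain open.

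## A Proof of Lemma 1

Monotonicity is clear. Fix $\delta\in(0,1)$. Given a plan, move a total mass $m$ to new types of price $0$ and confidence $\delta$, and then divide all confidences by $1+K\delta$. Condition (4) is preserved, and the loss grows by at most $K\delta+m\log(1/\delta)$. Moving a fraction $m$ of every type gives

$$\Lambda_\varepsilon((1-m)\kappa)\le\Lambda_\varepsilon(\kappa)+K\delta+m\log(1/\delta).$$

This proves continuity on $(0,\infty)$.

For continuity at zero, take a plan of cost at most $\kappa$. Move all the mass of the types priced above $\sqrt\kappa$, which is at most $\sqrt\kappa$, and delete those types. There are finitely many sets of clusters. For small $\kappa$, every set whose centers have radius below $\varepsilon$ thus keeps a radius below $\varepsilon$ at prices up to $\sqrt\kappa$. We may therefore reset all prices to zero without violating (4). Hence

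$$\Lambda_\varepsilon(0)\le\Lambda_\varepsilon(\kappa)+K\delta+\sqrt\kappa\log(1/\delta).\qquad∎$$

## B Proof of Lemma 2

Let $m=\lceil2/\zeta^2\rceil$ and $A_1=A$. Let $\Sigma_i$ be the second-moment matrix of $\sigma(\cdot\mid A_i)$, or zero if $\sigma(A_i)=0$. Define

$$A_{i+1}=\{z\in A_i:z^\top\Sigma_iz\le1/m\},\qquad A^\circ=A_m.$$

Joint measurability follows from Fubini's theorem.

(a) Let $\nu=\frac1m\sum_{i\le m}\sigma(\cdot\mid A_i)$. Then $\nu\le\sigma/\sigma(A^\circ)$. We have $\operatorname{tr}\Sigma_i^2\le1$, and $\operatorname{tr}(\Sigma_l\Sigma_i)\le1/m$ for $l<i$. The second-moment matrix of $\nu$ therefore has squared Frobenius norm at most $2/m\le\zeta^2$.

(b) By (1), with high probability $|z^n\cdot z^{n'}|\le\tau$ for all $n\ne n'$. The Gram matrix of the samples then has operator norm at most $1+N\tau$. Since $\operatorname{tr}\Sigma_i\le1$, we get $\sum_n(z^n)^\top\Sigma_iz^n\le1+N\tau$. Each step removes at most $m(1+N\tau)$ samples, and $m^2(1+N\tau)=o(N)$. ∎

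## C Proof of Lemma 3

For a filter of size $k$, consider the measure

$$\frac14\delta_0+\sum_{j\in\mathbb Z}\frac1{4(1+|j|)^2}\,\mathcal N(0,e^{2j/k}I/k),$$

whose mass is less than one. Let $\Pi$ be the product of these measures over the filters. By Fubini's theorem and Markov's inequality, with high probability $\int e^\Phi d\Pi\le e^{o(p)}$. This event does not involve $w$.

Fix $w$. For a zero filter, select the component $\delta_0$. For any other filter, put $S_*=(1+\alpha^2)\|w_i\|^2$, and select the component with $S=e^{2j/k_i}\in[S_*,e^{2/k_i}S_*)$. Let $\Pi_w$ be the product of the selected probability measures, and let $\omega$ be its coefficient in $\Pi$. By concavity of the logarithm,

$$\log\frac1\omega\le F\log4+2F\log\Big(2+\frac pF\log\big(B\sqrt{1+\alpha^2}\big)\Big)=o(p).$$

Thus $\int e^\Phi d\Pi_w\le e^{o(p)}$, uniformly in $w$.

Let $Q$ be the law of $w+\alpha h$, and let $\iota=\log(dQ/d\Pi_w)$. Then $\mathbb E_Qe^{\Phi-\iota}\le e^{o(p)}$. By Markov's inequality, $\Phi\le\iota+o(p)$ with $Q$-probability $1-o(1)$.

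Under $Q$, the variable $\iota$ is a sum of independent terms, one for each nonzero filter. The mean of a term is

$$\frac{k_i}2\Big(\log\frac S{\alpha^2\|w_i\|^2}+\frac{S_*}S-1\Big)\le\frac{k_i}2\log(1+\alpha^{-2})+1.$$

Write $h_i=\|w_i\|G/\sqrt{k_i}$ with $G$ standard Gaussian. Up to a constant, the term equals

$$-\frac12\Big(1-\frac{\alpha^2\|w_i\|^2}S\Big)\|G\|^2+\frac{\alpha\sqrt{k_i}\,\|w_i\|}S\,w_i\cdot G.$$

Its variance is at most $k_i/2+k_i/4$. Since $F=o(p)$, Chebyshev's inequality gives $\iota\le\frac p2\log(1+\alpha^{-2})+o(p)$ with probability $1-o(1)$. ∎

## D Proof of Lemma 4

Start with the ball as a single cell. While the largest covariance eigenvalue, averaged over the cells by mass, exceeds $\delta^4/2$, cut every cell into slabs of width $\delta^2$ along its top eigenvector.

After a cut, the variance in that direction is at most $\delta^4/4$. The average variance in the orthogonal directions does not increase. Each round therefore lowers the average trace by at least $\delta^4/4$. The initial trace is at most one, so the process stops with at most $C(\delta)$ cells, independently of $d$.

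By Markov's inequality, the cells with top eigenvalue above $\delta^2$ have mass at most $\delta^2/2$. Discard them, together with all cells of mass below $c(\delta)=\delta^2/(2C(\delta))$. ∎

## E Proof of Lemma 5

We use the following theorem [Brenier, 1991; McCann, 1997]. If $\nu$ has a density $\psi$, there is a convex function $\varphi$ whose gradient sends $\mathcal N(0,I)$ to $\nu$. Moreover,

$$\psi(\nabla\varphi(x))\det D^2\varphi(x)=(2\pi)^{-d/2}e^{-\|x\|^2/2}\quad\text{almost everywhere},$$

where $D^2\varphi$ is the absolutely continuous part of the Hessian. Take $T_k=\nabla\varphi_k$. Then $\|T_k\|\le1$ almost everywhere, and regularity gives

$$(\det D^2\varphi_k(x))^{1/d}\ge s_kV_d^{1/d}(2\pi)^{-1/2}e^{-\|x\|^2/(2d)}.\tag{10}$$

*Mean.* Let $Y_t$ be a standard Brownian motion in $\mathbb R^d$. Let $H_k(t)$ be the Hessian at $Y_t$ of the convolution of $\varphi_k$ with $\mathcal N(0,(1-t)I)$. It is bounded for $t\le\delta$. The martingale $\mathbb E[T_k(Y_1)\mid Y_t]$ has differential $H_k(t)\,dY_t$. The vectors $X_j$ and $X_k$ are independent given $\xi$, so Itô's isometry yields

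$$\mathbb EZ=\int_0^\delta\mathbb E\operatorname{tr}\big(H_j(t)H_k(t)\big)\,dt.$$

The singular part of the Hessian of a convex function is positive semidefinite. Hence $H_k(t)\succeq\mathbb E[D^2\varphi_k(Y_1)\mid Y_t]$. By the concavity of $\det^{1/d}$, (10) and Jensen's inequality,

$$(\det H_k(t))^{1/d}\ge s_kV_d^{1/d}(2\pi)^{-1/2}\exp\Big(-\frac{\mathbb E[\|Y_1\|^2\mid Y_t]}{2d}\Big).$$

Positive semidefinite matrices satisfy $\operatorname{tr}(HH')\ge d(\det H\det H')^{1/d}$. Jensen's inequality and Stirling's formula now give

$$\mathbb E\operatorname{tr}\big(H_j(t)H_k(t)\big)\ge s_js_k\frac{d\,V_d^{2/d}}{2\pi e}=(1-o(1))s_js_k.$$

*Second moment.* Put $\bar X_k=X_k-M_k$, so that

$$Z=\bar X_j\cdot M_k+M_j\cdot\bar X_k+\bar X_j\cdot\bar X_k.$$

The first two terms have second moments at most $\delta^2$. For the third, let $C_k(\xi)=\mathbb E[\bar X_k\bar X_k^\top\mid\xi]$. By conditional independence,

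$$\mathbb E(\bar X_j\cdot\bar X_k)^2=\mathbb E\operatorname{tr}\big(C_j(\xi)C_k(\xi)\big).$$

It is therefore enough to show that $\mathbb E\|C_k(\xi)\|_{\rm F}^2=O(\delta^2)$.

Both $C_k(\xi)$ and $C_k(-\xi)$ are positive semidefinite, so their inner product is nonnegative. Consequently,

$$\mathbb E\|C_k(\xi)\|_{\rm F}^2\le2\,\mathbb E\Big\|\frac{C_k(\xi)+C_k(-\xi)}2\Big\|_{\rm F}^2.$$

Expand $\bar X_k\bar X_k^\top$ in Hermite polynomials of $W_k$. Conditioning on $\xi$ multiplies the squared norm of the degree-$m$ part by $\delta^m$. Only even degrees contribute to the right-hand side.

The degree-zero part is the covariance of $\nu_k$. Its squared Frobenius norm is at most its operator norm times its trace, hence at most $\delta^2$. The degrees $m\ge2$ contribute at most $\delta^2\,\mathbb E\|\bar X_k\|^4\le16\delta^2$. Thus $\mathbb E\|C_k(\xi)\|_{\rm F}^2\le34\delta^2$. ∎
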